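# The Exact Price of Meta-Learning Priors Instead of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner can pass what it has learned to future tasks as a *prior over models* or as a *learning algorithm*. The second option is more general, but it has been unknown how much better it can predict. We settle this question for classification, including the leading constant. If inputs do not repeat, any learning algorithm that uses $m$ examples can be converted into a prior whose Gibbs posterior, given $M$ examples, has a risk that is larger by at most $m/M$. This cannot be improved: with $K$ labels, the worst-case gap between the best prior and the best algorithm is $(1-o(1))\min\{m/M,\,1-1/K\}$ as $m\to\infty$, uniformly in $M$. The lower bound holds for all priors over all classifiers, at all temperatures, and for any number of training tasks. In particular, there are binary environments in which an algorithm is almost perfect with $m$ examples, while every prior is almost at chance level with $2m$ examples.

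## 1. Introduction

Learning from few examples requires knowledge that the examples do not contain. *Meta-learning* obtains this knowledge from earlier, related tasks (Baxter, 2000). Every meta-learning method must therefore choose a form in which to store it.

Most of PAC-Bayesian theory stores it in a *prior distribution over models*, which a fixed base learner combines with the data of a new task (Pentina & Lampert, 2014). Many practical methods learn other objects, such as representations, optimizers or hypernetworks. For this reason, Zakerinia, Behjati and Lampert (2024) proposed to treat the *learning algorithm* itself as the learned object, and proved generalization bounds for doing so.

Their work leaves a basic question open. A method that is not written in terms of a prior might still be matched by some prior, in which case learning algorithms would only be a more convenient language. Alternatively, algorithms might reach a prediction quality that no prior can reach. Generalization bounds cannot decide this, because it concerns the best achievable risk and not its estimation.

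**Our main contribution is to determine the worst-case price of using priors in place of learning algorithms.** We first give a conversion that turns an arbitrary algorithm into a distribution over priors. The conversion needs no knowledge of the environment, and it pays one mistake for each example that it passes to the algorithm. We then prove that no prior can pay less, even if it is tailored to the environment. This lower bound is the main technical result. It rests on a combinatorial inequality that limits how much an accurate Gibbs posterior can learn from the *inputs* of its training set.

## 2. Background

The input space $\mathcal X$ is finite or equal to $[0,1)$, which stands for any uncountable standard Borel space. The label set $\mathcal Y$ has $K\ge2$ elements, and $\chi=1-1/K$ is the error of random guessing. The model set $\mathcal F$ contains *all* measurable classifiers, and distributions over $\mathcal F$ are given by jointly measurable families.

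A *task* is a distribution $D$ on $\mathcal X\times\mathcal Y$, and an *environment* $\tau$ is a distribution over tasks. We write $\kappa(D)$ for the probability that two independent inputs from $D$ coincide. An environment is *atomless* if $\kappa(D)=0$ almost surely, and *noise-free* if in each task the label is a function of the input.

A *learning algorithm* $A$ maps datasets to distributions over $\mathcal F$. Its risk with $m$ examples is

$$\mathcal R_m(A,D)=\mathbb E_{S\sim D^m}\,\mathbb E_{f\sim A(S)}\,\mathbb P_{(x,y)\sim D}\big(f(x)\ne y\big),$$

and $\mathcal R_m(A,\tau)=\mathbb E_{D\sim\tau}\mathcal R_m(A,D)$.

### 2.1. PAC-Bayesian Learning

Let $L_S(f)$ be the number of mistakes of $f$ on $S$. For a prior $P$ and an inverse temperature $\lambda\ge0$, the *Gibbs posterior* is

$$G_{P,\lambda}(S)(df)\ \propto\ e^{-\lambda L_S(f)}\,P(df).$$

It minimizes $\lambda\,\mathbb E_{f\sim Q}L_S(f)+\mathrm{KL}(Q\|P)$ over all $Q$, which makes it the canonical base learner of PAC-Bayesian theory (Catoni, 2007).

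### 2.2. PAC-Bayesian Meta-Learning

Prior-based methods learn a *hyper-posterior*, from which the prior for a new task is drawn (Pentina & Lampert, 2014; Amit & Meir, 2018; Rothfuss et al., 2021; Riou et al., 2023). Zakerinia et al. (2024) learn a *meta-posterior* over algorithms. With unlimited training tasks, and with the Gibbs posterior as base learner, the best possible risks of the two approaches are

$$\mathcal R^{\rm prior}_M(\tau)=\inf_{P,\lambda}\mathcal R_M(G_{P,\lambda},\tau),\qquad \mathcal R^{\rm alg}_m(\tau)=\inf_A\mathcal R_m(A,\tau).$$

The closest earlier comparison is due to Haussler, Kearns and Schapire (1994). If the tasks are noise-free and share one input distribution, then $\mathcal R^{\rm prior}_m\le2\mathcal R^{\rm alg}_m$. Their argument does not apply when the inputs carry information about the task.

Known negative results restrict the models or the form of the guarantee:

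- Denevi et al. (2020) and Saunshi et al. (2020) separate particular meta-learning methods for linear models.
- Livni and Moran (2020) show that PAC-Bayesian *bounds* can be vacuous for learnable classes.
- Alon et al. (2021) show that empirical risk minimization fails for partial concept classes.
- Asilis et al. (2024) and Hou (2026) establish limits of regularization over a given multiclass hypothesis class.

**None of these results determines how far the best prior over all classifiers can fall behind the best algorithm.** To our knowledge, this question has not been answered before.

## 3. Main Results

Our first result shows that priors can simulate every learning algorithm.

**Theorem 3.1.**

*(a) Let $\mathcal X$ be finite, $m\ge1$ and $\gamma\in(0,1)$. There are $\lambda<\infty$ and a map from algorithms $A$ to distributions $\mathcal Q_A$ over priors such that, for all $A$, all tasks $D$ and all $M$,*

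$$\mathbb E_{P\sim\mathcal Q_A}\mathcal R_M(G_{P,\lambda},D)\le\mathcal R_m(A,D)+\frac m{M+1}+\binom{M+1}2\kappa(D)+\gamma.\tag{1}$$

*(b) Every atomless environment satisfies, for all $m$ and $M$,*

$$\mathcal R^{\rm prior}_M(\tau)\le\mathcal R^{\rm alg}_m(\tau)+\frac m{M+1}.$$

Our second result shows that this simulation is optimal.

**Theorem 3.2.** *Let $m,M\ge1$ and $\alpha=\min\{m/M,\chi\}$. There is an atomless, noise-free environment $\tau$ with finitely many tasks such that*

$$\mathcal R^{\rm alg}_m(\tau)\le m^{-1/4}\alpha\qquad\text{and}\qquad\mathcal R^{\rm prior}_M(\tau)\ge\big(1-17m^{-1/4}\big)\alpha.$$

A uniform prior over the constant classifiers with $\lambda=0$ has risk $\chi$. Together with this observation, the two theorems determine the worst-case gap.

**Corollary 3.3.** *Let $\Delta(m,M)$ be the supremum of $\mathcal R^{\rm prior}_M(\tau)-\mathcal R^{\rm alg}_m(\tau)$ over atomless environments. For all $m$, $M$ and $K$,*

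$$\big(1-18m^{-1/4}\big)\min\Big\{\frac mM,\,1-\frac1K\Big\}\ \le\ \Delta(m,M)\ \le\ \min\Big\{\frac mM,\,1-\frac1K\Big\}.$$

The gap is large enough to change the exponent of a learning curve.

**Corollary 3.4.** *Let $a>0$. If $\tau$ is atomless and $\mathcal R^{\rm alg}_l(\tau)\le c\,l^{-a}$ for all $l\le M$, then*

$$\mathcal R^{\rm prior}_M(\tau)\le(c+2)M^{-a/(1+a)}.$$

*Conversely, there is a constant $c_a$ such that, for every sufficiently large $M$, some atomless environment satisfies the assumption with $c=c_a$ and has $\mathcal R^{\rm prior}_M(\tau)\ge\frac12M^{-a/(1+a)}$.*

Finally, the restriction on repeated inputs cannot be dropped.

**Proposition 3.5.** *For $K=2$ and all $m,M$, there is a noise-free environment on a finite input space with $\mathcal R^{\rm alg}_m\le(m+3)(5/6)^m$ and $\mathcal R^{\rm prior}_M\ge1/13$.*

Section 4 outlines the proofs, and Appendix A gives them in full.

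### 3.1. Discussion

**The cost term.** A Gibbs posterior sees an example only through the losses that models incur on it. An example that it already predicts correctly therefore hardly changes it, however informative the input is. To read an input, it has to risk a mistake there. Reading $m$ of $M$ inputs means being wrong on an $m/M$ fraction of the input distribution, and test points fall into that region too. Consequently, matching an arbitrary $m$-shot algorithm up to an additive $\epsilon<\chi$ takes $(1+o(1))\,m/\epsilon$ examples in the worst case.

**Hyper-posteriors.** The map in Theorem 3.1(a) does not depend on the environment, so it can be applied to the output of any meta-learner without further training tasks. A meta-prior $\pi$ and a meta-posterior $\rho$ induce $\mathcal Q_\pi=\mathbb E_{A\sim\pi}\mathcal Q_A$ and $\mathcal Q_\rho=\mathbb E_{A\sim\rho}\mathcal Q_A$. By data processing,

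$$\mathrm{KL}(\mathcal Q_\rho\|\mathcal Q_\pi)\le\mathrm{KL}(\rho\|\pi).$$

Every guarantee for $\rho$, including those of Zakerinia et al. (2024), becomes a guarantee for $\mathcal Q_\rho$ after adding the last three terms of (1). This covers learned representations, optimizers and hypernetworks. If inputs repeat, appending an independent uniform feature makes the environment atomless and leaves $\mathcal R^{\rm alg}_m$ unchanged.

**Other base learners.** The proof of Theorem 3.2 also covers minimization of $L_S(f)+\psi(f)$, for any regularizer $\psi$ and a fixed tie-breaking order. It also covers sampling from the posterior predictive distribution of any Bayesian model $p(y\mid x,\theta)$ that gives the data positive marginal likelihood. On distinct inputs, such a model is the limit $\lambda\to\infty$ for the prior that first draws $\theta$ and then labels all inputs independently.

**The temperature.** Theorem 3.1 uses a very low temperature and posteriors far from the prior. This is unavoidable. Take the environment of Theorem 3.2 for $M=m$. Its targets consist of $N$ independent uniform labels, where $N$ can be arbitrarily large. Suppose a base learner satisfies $\mathrm{KL}(Q(S)\|P)\le B$. Then Hoeffding's lemma and the change-of-measure inequality bound its risk from below by

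$$(1-m^{-1/4})\Big(\chi-\sqrt{B/(2N)}\Big)$$

at every sample size. Minimizers of the usual square-root PAC-Bayesian bound satisfy this condition with $B$ independent of $N$.

**Limitations.** The results concern what priors can express. The priors in Theorem 3.1 are not meant as a practical method, and the environment in Theorem 3.2 is obtained by a random construction. The lower bound makes no claim about the majority vote of a posterior. Nor does it cover surrogate losses at arbitrary temperature, where a small loss of confidence can take over the role of a mistake.

## 4. Proof Sketch

**Part I: Simulation.** We scan the input space in random order and guess labels at random. After $m$ wrong guesses, we pass the corresponding examples to $A$ and follow its predictions from then on. The prior strongly prefers classifiers that agree with the guesses for as long as possible, so the posterior deviates from a guess only where the data force it to. The scan is a mistake-driven learner (Littlestone, 1988), and its analysis is a leave-one-out argument (Haussler, Littlestone & Warmuth, 1994).

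**Part II: Rankings.** For the lower bound, first let $\mathcal X$ be finite. A *candidate* is a pair $(f,e)\in\mathcal F\times\{0,\dots,M\}$, and it is *feasible* for $S$ if $L_S(f)\le e$. A *ranking* is a list of candidates, and it selects the model of the first feasible one. The following lemma is a form of the Gumbel-max trick.

**Lemma 4.1.** *For all $P$ and $\lambda$ there is a random ranking, independent of the data, whose selection has law $G_{P,\lambda}(S)$ for every $S$ of size $M$.*

**Part III: The key inequality.** Let $\mu$ be uniform on $\mathcal X$. A *constraint* is a pair $(E,e)$ with $E\subseteq\mathcal X$ and $e\in\mathbb Z$. A tuple of inputs *satisfies* it if at most $e$ of its entries lie in $E$. Fix $\beta\in(0,1)$ and positive integers $j\le n'$ with $j/n'\ge\beta$, and set

$$\zeta=|\mathcal X|^{-j}\Big(\frac{1-\beta}2\Big)^{n'}.$$

A constraint is *light* if $\mu(E)\le\beta$.

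Let $\Lambda$ be a finite list of constraints. A *corner* of $\Lambda$ is the set of tuples in $\mathcal X^n$ that violate every constraint in a given prefix of $\Lambda$ and satisfy a given light constraint. The prefix may be empty, and the light constraint need not belong to $\Lambda$. Let $B_n(\Lambda)$ be the union of all corners of $\mu^n$-measure less than $\zeta$.

**Lemma 4.2.** *For every $\Lambda$ and $n\le n'$,*

$$\mu^n\big(B_n(\Lambda)\big)\le\exp\big(-(n'-n)(j/n'-\beta)\big).$$

Informally, a set of measure $|\mathcal X|^{-j}$ identifies $j$ inputs. The lemma says that a model with error $\beta$ can rarely identify many more than $\beta n$ of them.

The proof combines an entropy inequality of Han (1978) with a comparison across sample sizes. Campi and Garatti (2023) use a related comparison to bound the risk of compression schemes from below.

**Part IV: Transfer to the environment.** We hide the target in the inputs by means of a random code. An algorithm decodes it from $m$ examples, but no short list of constraints can tell the coded inputs from uniform ones. We prune an arbitrary ranking to a short list. Whenever the ranking selects an accurate model, either the short list selects it too, or the sample lies in a small corner. Both events are determined by short lists, and both are rare for uniform inputs. Hence both are rare in the environment. This step follows the pattern of transference arguments in combinatorics (Conlon & Gowers, 2016).

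## 5. Conclusion

We determined how much prediction quality is lost when knowledge is transferred through priors instead of learning algorithms. On atomless tasks, priors can imitate every algorithm, at a worst-case cost of $(1-o(1))\min\{m/M,\,1-1/K\}$. With repeated inputs, a constant gap can remain at any given sample size. The flexibility of learning learning algorithms is therefore a statistical advantage that no choice of prior and no number of training tasks can remove. It remains open whether majority votes of Gibbs posteriors pay the same price.

## A. Proofs

### A.1. Proof of Theorem 3.1

**Part I: The prior.** Draw the following independently:

- a uniformly random order on $\mathcal X$;
- a uniform label $g(x)$ for each $x\in\mathcal X$;
- a model $f_T\sim A(T)$ for each dataset $T$ of size $m$.

These draws define a *scan*. It visits the inputs in order, and at each input it announces a guess and then receives an answer. It guesses $g(x)$ until $m$ answers have differed from its guesses. Let $T$ consist of these $m$ inputs with their answers. From then on the scan guesses $f_T(x)$.

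The sequences of answers form a tree whose leaves are the elements of $\mathcal F$. At each node, put the guessed label first and the other labels in a fixed order. Enumerate the leaves from left to right as $f_1,f_2,\dots$, and set

$$P(f_i)\propto\eta^i,\qquad\eta=\gamma/4,\qquad e^{-\lambda}=\eta^{|\mathcal F|}.$$

Let $\mathcal Q_A$ be the law of $P$.

**Part II: The posterior.** Suppose $S$ has distinct inputs. Let $F_S$ be the leaf reached by answering with the training label at inputs of $S$, and with the guess elsewhere. Any other $f$ consistent with $S$ first differs from $F_S$ at an input outside $S$, where $F_S$ follows the guess. Hence $F_S=f_i$ is the first consistent leaf.

Its unnormalized Gibbs weight is $\eta^i$. Later leaves have total weight at most $\eta^{i+1}/(1-\eta)$. Earlier leaves make a mistake on $S$, so their total weight is at most $e^{-\lambda}\eta/(1-\eta)\le\eta^{i+1}/(1-\eta)$. Thus the posterior gives $F_S$ probability at least $1-\gamma$.

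**Part III: The risk.** Consider $M$ training examples and one test example. Their inputs are distinct except with probability at most $\binom{M+1}2\kappa(D)$. At this cost, we may give each of the $M+1$ examples its own independent uniform rank and its own independent uniform value of $g$.

Call an example *surprising* if its value of $g$ differs from its label. This has probability $\chi$ whatever the example is. The indicators of being surprising are therefore independent of the examples and the ranks.

Suppose fewer than $m$ surprising training examples precede the test example. Then $F_S$ errs only if the test example is among the first $m$ surprising examples out of all $M+1$. By exchangeability, this event has probability at most $m/(M+1)$.

Otherwise, $F_S$ predicts with $f_T$, where $T$ consists of the first $m$ surprising training examples. Given the ranks and indicators, $T$ and the test example have law $D^{m+1}$. The conditional error is therefore $\mathcal R_m(A,D)$. This proves (a).

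**Part IV: Atomless environments.** Fix $A$ and $\tau$, and let $p(y\mid S,x)$ be the probability that $A(S)$ predicts $y$ at $x$. Partition $[0,1)$ into $2^b$ equal cells. Let $p_b$ be the conditional expectation of $p$, under the law induced by $\tau$, given the training labels and the cells of the $m+1$ inputs.

Drawing the label of each cell from $p_b$ defines an algorithm on the finite set of cells. By martingale convergence, $p_b\to p$ in $L^1$, so its risk tends to $\mathcal R_m(A,\tau)$. Since $\tau$ is atomless, the probability that two inputs from the same task share a cell tends to zero.

Apply (a) on the cells and average over $\tau$. Some prior is at least as good as the average over $\mathcal Q_A$. Letting $b\to\infty$ and $\gamma\to0$, and taking the infimum over $A$, proves (b). ∎

### A.2. Proof of Lemma 4.1

Draw independent standard Gumbel variables $\Gamma_f$ for all $f$ with $P(f)>0$. The minimizer of $\lambda L_S(f)-\log P(f)-\Gamma_f$ is almost surely unique and has law $G_{P,\lambda}(S)$. Sort the candidates $(f,e)$ by $\lambda e-\log P(f)-\Gamma_f$. The model of the first feasible candidate is this minimizer. ∎

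### A.3. Proof of Lemma 4.2

**Part I: A partition into small sets.** Enumerate the corners of measure less than $\zeta$ by nondecreasing prefix length, and let $a_r=(E_r,e_r)$ be the light constraint of the $r$-th corner. Let $V_r$ be the set of tuples in $B_n(\Lambda)$ that satisfy $a_r$ and violate $a_1,\dots,a_{r-1}$. These sets partition $B_n(\Lambda)$.

We claim that $V_r$ is contained in the $r$-th corner. A tuple in $V_r$ lies in some corner $r'$. It satisfies $a_{r'}$, so $r'\ge r$. It violates the prefix of corner $r'$, which contains the prefix of corner $r$. Since it also satisfies $a_r$, the claim follows. In particular, $\mu^n(V_r)<\zeta$.

For $n\le t\le n'$, let $V_r^t\subseteq\mathcal X^t$ consist of all tuples obtained from a tuple in $V_r$ by inserting $t-n$ points outside $E_r$ at arbitrary positions. Such tuples still satisfy $a_r$ and violate $a_1,\dots,a_{r-1}$. For fixed $t$, the sets $V_r^t$ are therefore pairwise disjoint. Each is invariant under permutations of the coordinates.

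**Part II: Small sets grow.** Fix $r$ with $V_r\ne\emptyset$ and write $w_t=\mu^t(V_r^t)$. A union bound over the inserted positions gives

$$w_t\le2^t\zeta\le|\mathcal X|^{-j}(1-\beta)^t.\tag{2}$$

Let $t>n$, let $Z$ be uniform on $V_r^t$, and let $\theta$ be the probability that $(Z_1,\dots,Z_{t-1})\in V_r^{t-1}$. Every tuple in $V_r^{t-1}$ has at least $(1-\beta)|\mathcal X|$ extensions in $V_r^t$ by a last coordinate. This gives

$$\theta w_t\ge(1-\beta)w_{t-1}\tag{3}$$

and, for the Shannon entropy,

$$H(Z_t\mid Z_1,\dots,Z_{t-1})\ge\theta\log\big((1-\beta)|\mathcal X|\big).$$

The chain rule, monotonicity under conditioning, and symmetry now yield

$$\log\big(|\mathcal X|^tw_t\big)=H(Z)\ge\sum_{i=1}^tH(Z_i\mid Z_{-i})\ge t\theta\log|\mathcal X|+t\log(1-\beta).$$

Comparing with (2) shows that $\theta\le1-j/t\le1-j/n'$. By (3),

$$w_{t-1}\le\frac{1-j/n'}{1-\beta}\,w_t\le e^{-(j/n'-\beta)}w_t.$$

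**Part III: Summation.** Iterating over $t=n+1,\dots,n'$ gives

$$\mu^n(V_r)\le e^{-(n'-n)(j/n'-\beta)}\mu^{n'}(V_r^{n'}).$$

The sets $V_r^{n'}$ are disjoint, so summing over $r$ proves the lemma. ∎

### A.4. Proof of Theorem 3.2

**Part I: Parameters.** Let $\varepsilon=m^{-1/4}$. If $\varepsilon>1/17$, a single atomless task with constant labels proves the theorem. Assume $\varepsilon\le1/17$, and set

$$k=\lfloor(1-\varepsilon)\varepsilon m\rfloor,\qquad j=k-2,\qquad n'=\Big\lceil(1+2\varepsilon)\frac{\varepsilon m}\alpha\Big\rceil,\qquad\beta=(1-6\varepsilon)\alpha.$$

Since $\varepsilon^2m=\varepsilon^{-2}\ge3$, we have $j\ge(1-2\varepsilon)\varepsilon m$ and $j\le n'\le(1+3\varepsilon)\varepsilon m/\alpha$. Hence $j/n'-\beta\ge\varepsilon\alpha$.

Call $n$ *typical* if $n\le(1+\varepsilon)\varepsilon m/\alpha$. In that case $n'-n\ge\varepsilon^2m/\alpha$, and Lemma 4.2 gives

$$\mu^n\big(B_n(\Lambda)\big)\le e^{-\varepsilon^3m}=e^{-1/\varepsilon}\le\varepsilon\quad\text{for every }\Lambda.\tag{4}$$

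**Part II: A finite environment.** Let $\sigma=\alpha/\chi$. This number is rational and at most $\min\{1,2\alpha\}$. We choose a large $N$ with $\sigma N\in\mathbb N$, and afterwards a large $q$. In particular, we require

$$N\ge\varepsilon^{-3}\alpha^{-2}\qquad\text{and}\qquad(M+1)^2/N\le\varepsilon\alpha.$$

Let $\mathcal X=[N]\times[q]$. Let $\mathcal H$ be the set of functions $h:[N]\to\mathcal Y$ that are arbitrary on $[\sigma N]$ and equal to one fixed label elsewhere. For each $h\in\mathcal H$, draw a list $C_h$ of $q^k$ independent uniform *codewords* from $[q]^N$.

A task consists of a uniform $h\in\mathcal H$ and a uniform entry $c$ of $C_h$. To generate an example, draw $u\in[N]$ uniformly. With probability $\varepsilon$ the input is *genuine* and equals $(u,c(u))$. Otherwise it is a *decoy* $(u,s)$ with $s$ uniform in $[q]$. In both cases the label is $h(u)$.

Write $E_h(f)=\{(u,s):f(u,s)\ne h(u)\}$. The error of $f$ on the task is at least $(1-\varepsilon)\mu(E_h(f))$.

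**Part III: Two properties of the code.** Let $\nu_h^n$ be the law of $n$ genuine inputs given $h$, averaged over their common codeword in $C_h$. Call a list of constraints *short* if it has at most $|\mathcal H|/\zeta$ entries, all with $|e|\le M$. Let $W_n(\Lambda)$ be the set of tuples in $\mathcal X^n$ whose first satisfied constraint in $\Lambda$ exists and is light.

**Lemma A.1.** *If $N$ and then $q$ are sufficiently large, the lists $C_h$ can be chosen so that both of the following hold.*

*(i) For $m\le l\le\max\{m,M\}$, we have $\mathcal R^{\rm alg}_l\le4\alpha\delta_l$, where $\delta_l=e^{-l/(2\varepsilon m)}$.*

*(ii) For all $h\in\mathcal H$, all $n\le M$, all short $\Lambda$, and $U\in\{B_n(\Lambda),W_n(\Lambda)\}$, we have $\nu_h^n(U)\le\mu^n(U)+2\varepsilon$.*

*Proof.* For (i), the algorithm looks for a codeword that agrees with $k+1$ inputs having distinct first coordinates, and outputs the associated $h$. If there is none, it outputs any element of $\mathcal H$. Its error is always at most $\sigma\le2\alpha$. It finds the correct $h$ unless one of three events occurs:

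1. At most $k$ inputs are genuine. By the Chernoff bound, this has probability at most $e^{-\varepsilon^3l/2}=\delta_l$.
2. Two inputs share their first coordinate. This has probability at most $l^2/N$.
3. Another codeword passes the test. Averaged over the code, this has probability at most $|\mathcal H|q^k\,2^lq^{-k-1}=O(1/q)$.

Take $N$ large enough that $l^2/N\le\delta_l/2$ for all $l$ in the range. By Markov's inequality, the third probability is at most $\delta_l/2$ for all these $l$, with probability tending to one over the code. This gives (i).

For (ii), fix $h$, $n$ and $U$. Then $\nu_h^n(U)$ is an average of $q^k$ independent variables in $[0,1]$, one for each codeword. A uniform codeword has independent uniform symbols at distinct positions, so their common mean is at most $\mu^n(U)+n^2/N\le\mu^n(U)+\varepsilon$. By Hoeffding's inequality, the claimed bound fails with probability at most $\exp(-2\varepsilon^2q^k)$.

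With all parameters except $q$ fixed, there are $\exp(O(q))$ constraints with $|e|\le M$, and a short list has $O(q^{k-2})$ entries. There are therefore only $\exp(O(q^{k-1}))$ short lists. By a union bound, (ii) also holds with probability tending to one. ∎

Fix such a code. Property (i) gives $\mathcal R^{\rm alg}_m\le4\alpha e^{-1/(2\varepsilon)}\le\varepsilon\alpha$.

**Part IV: Every ranking is usually inaccurate.** Fix a ranking, and let $F$ be its selection on $M$ examples. We show that

$$\mathbb P\big(\mu(E_h(F))\le\beta\big)\le9\varepsilon.\tag{5}$$

The number $n$ of genuine inputs is binomial with mean $\varepsilon M\le\varepsilon m/\alpha$. By the Chernoff bound, it is typical except with probability at most $e^{-1/(3\varepsilon)}\le3\varepsilon$.

Condition on which examples are genuine and on the decoy inputs, and assume $n$ is typical. These variables are independent of the task. Thus $h$ remains uniform, and given $h$ the tuple $\mathbf x$ of genuine inputs has law $\nu_h^n$.

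For each $h$, let $d_h(f)$ be the number of mistakes of $f$ on the decoys when they are labeled by $h$. A candidate $(f,e)$ is feasible exactly when $\mathbf x$ satisfies the constraint $\big(E_h(f),\,e-d_h(f)\big)$. We call this its *$h$-constraint*.

*Pruning.* For each $h$, go through the candidates with light $h$-constraints in the order of the ranking. Keep a candidate if, with $\mu^n$-probability at least $\zeta$, its $h$-constraint is satisfied and those of all previously kept candidates are violated. These events are disjoint for the kept candidates, so at most $1/\zeta$ are kept. Let $\Lambda_h$ be the list of their $h$-constraints.

The *pruned ranking* consists of all candidates that are kept for at least one element of $\mathcal H$, in their original order. It does not depend on the task. Let $\Lambda'_h$ be the list of its $h$-constraints. Both $\Lambda_h$ and $\Lambda'_h$ are short.

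Suppose $\mu(E_h(F))\le\beta$. There are two cases:

- The selected candidate was kept for $h$. Then it is also the first feasible candidate of the pruned ranking, so $\mathbf x\in W_n(\Lambda'_h)$.
- It was discarded for $h$. Since it is feasible and no earlier candidate is, $\mathbf x$ lies in the corner of measure less than $\zeta$ that caused it to be discarded. So $\mathbf x\in B_n(\Lambda_h)$.

By Lemma A.1(ii) and (4), the conditional probability that $\mu(E_h(F))\le\beta$ is therefore at most

$$5\varepsilon+\mathbb E_h\,\mu^n\big(W_n(\Lambda'_h)\big).\tag{6}$$

*Uniform inputs.* The last term of (6) is the probability that the pruned ranking selects a model $f$ with $\mu(E_h(f))\le\beta$, when the genuine inputs are replaced by uniform inputs independent of $h$. In this experiment, the labeled sample determines $f$ and reveals at most $M$ values of $h$.

Given the sample, the unseen values of $h$ on $[\sigma N]$ are independent and uniform. Each contributes to $\mu(E_h(f))$ an independent term in $[0,1/N]$ with mean $\chi/N$. So $\mu(E_h(f))$ has conditional mean at least $\sigma\chi-M/N\ge(1-\varepsilon)\alpha$ and conditional variance at most $1/(4N)$. By Chebyshev's inequality, the last term of (6) is at most

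$$\frac1{4N(5\varepsilon\alpha)^2}\le\varepsilon.$$

Adding the probability that $n$ is not typical proves (5).

By Lemma 4.1, every Gibbs posterior in this finite environment has risk at least

$$(1-\varepsilon)(1-9\varepsilon)\beta\ge(1-16\varepsilon)\alpha.\tag{7}$$

**Part V: Removing the atoms.** Append an independent uniform $\xi\in[0,1)$ to every input, and identify $\mathcal X\times[0,1)$ with $[0,1)$. The resulting environment is atomless and noise-free, and the algorithm can ignore $\xi$.

Let $P$ be any prior for this environment. Draw independent uniform $\xi_1,\dots,\xi_N$, and restrict each model to the points $(u,s,\xi_u)$. This yields a random prior for the finite environment. Its Gibbs posterior is the restriction of the Gibbs posterior of $P$, computed with each input $(u,s)$ extended by $\xi_u$.

If the first coordinates of the $M$ training inputs and the test input are distinct, their extensions are independent and uniform, exactly as in the atomless environment. The two expected risks therefore differ by at most $(M+1)^2/N\le\varepsilon\alpha$. Together with (7), this gives $\mathcal R^{\rm prior}_M\ge(1-17\varepsilon)\alpha$. ∎

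### A.5. Proof of Corollary 3.4

Set $m=\lceil M^{1/(1+a)}\rceil$. The upper bound follows from Theorem 3.1(b).

For the lower bound, use the environment of Appendix A.4. If $M$ is large, then $\alpha=m/M$ and $\mathcal R^{\rm prior}_M\ge\alpha/2\ge\frac12M^{-a/(1+a)}$.

Any fixed element of $\mathcal H$ has error at most $2\alpha$, which bounds $\mathcal R^{\rm alg}_l$ for $l<m$. For $m\le l\le M$, Lemma A.1(i) gives $\mathcal R^{\rm alg}_l\le4\alpha e^{-l/m}$. Both bounds are at most $c'_a\,\alpha\,(m/l)^a$ for a constant $c'_a$. Since $\alpha m^a\le2^{1+a}$, the claim follows. ∎

### A.6. Proof of Proposition 3.5

A task is a uniform pair $s_1,s_2\in\mathbb F_2^b$. Each example is, with probability $1/3$ each, one of the following:

- a *key* $(i,s_i)$ with uniform $i\in\{1,2\}$, labeled $0$;
- a *decoy*, uniform in $\{1,2\}\times\mathbb F_2^b$, labeled $0$;
- a *query* $w$, uniform in $\mathbb F_2^b$, labeled $\langle w,s_1+s_2\rangle$.

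An algorithm can recognize the keys as the repeated inputs. Both keys appear at least twice except with probability at most $2(1+m/5)(5/6)^m$, and another input repeats with probability at most $m^22^{-b}$. For large $b$, this gives the bound on $\mathcal R^{\rm alg}_m$.

For the lower bound, fix a ranking from Lemma 4.1. Condition on everything in the sample except the values $s_1,s_2$ in the keys. Each $s_i$ is then still uniform, and $s_1+s_2$ is uniform on an affine subspace of dimension at least $b-M$.

Draw two independent tasks from this conditional law, and let $I$ and $I'$ be the positions of the selected candidates. Let $e_d$ and $e_q$ be the conditional expected errors of the selected model on fresh decoys and fresh queries.

If $I<I'$, candidate $I$ is feasible for the first sample but not for the second. Its model must therefore err on a key of the second task. These keys are uniform and independent of that model, so $\mathbb P(I<I')\le2e_d$. By symmetry, the same holds for $I>I'$.

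If $I=I'$ and the two targets differ, the two query errors sum to at least $1/2$. Hence $\mathbb P(I=I')\le4e_q+2^{M-b}$.

Adding the three cases gives $1\le4e_d+4e_q+2^{M-b}$. The risk is at least $(e_d+e_q)/3\ge(1-2^{M-b})/12$, which exceeds $1/13$ for large $b$. ∎
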